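# Average-Error Strong Converse Thresholds for Message Transmission and Common Randomness Generation over MIMO Slow Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the outage capacity of a multiple-input multiple-output (MIMO) slow fading channel grows when the states that are not in outage are allowed an average error probability $\theta$ instead of a vanishing one. The channel has $N$ transmit antennas, white Gaussian noise, a power constraint on each codeword and a state known only to the receiver. First, we determine this capacity for every state distribution. It does not depend on $\theta$ as long as $\theta<1/N^2$, and tolerating errors is never worth more than a factor $1/(1-\theta)$ in power. For every $N\ge2$, we construct a state distribution whose capacity jumps by exactly this amount at $\theta=1/N^2$. Second, we consider i.i.d. Rayleigh fading with $N\ge2$ and a positive outage probability below an explicit bound, which depends on the power and the antenna numbers. There, the error level at which the capacity starts to grow lies between $1/26$ and $1/2$. It equals $1/2$ for two transmit antennas, and $1/3$ for three transmit antennas and one receive antenna. Third, we determine the corresponding capacity for generating nearly uniform common randomness from finite correlated sources.

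**Index Terms.** Common randomness, outage capacity, strong converse, MIMO slow fading channels, Helly's theorem

## I. Introduction

In slow fading, one random gain matrix governs the whole transmission. Performance is therefore measured by the outage capacity [2], [3], for which a set of gains of probability $\eta$ may be given up. Ezzine, Wiese, Deppe and Boche [1] formalized this with two nested probabilities: with probability at least $1-\eta$ over the gain, the conditional error probability must be at most $\theta$. They let $\theta$ tend to zero and determined the capacity for arbitrary state distributions, at all but countably many $\eta$. They did the same for the generation of common randomness (CR) in the two-source model of Ahlswede and Csiszár [4].

We ask what happens when $\theta$ stays fixed. How large an error must be tolerated outside the outage set before the rate can be increased at all? We call this level the *strong converse threshold*. We use the average error criterion, since the disagreement probability in CR generation is itself an average over the source. With one transmit antenna, a single input distribution is optimal for all gains, and the threshold is $1$. With several antennas, different codewords can have different covariance matrices, and each gain can lose a different part of the codebook.

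This mechanism is known for discrete compound channels. Their strong converse holds for the maximum error [5] but can fail for the average error [6]. Ahlswede and Wolfowitz [7] described the resulting capacity function for finitely many states by splitting codes according to composition. Its algorithmic aspects were studied in [8], and an information-spectrum criterion for the full strong converse was given in [9]. For $k$ states, a union bound shows that errors below $1/k$ do not help. This bound is void for a continuum of gains. Non-vanishing errors have also been studied for quasi-static fading [10], [11] and for uniform CR over general channels [12]. In those works the error is averaged over the channel state as well, so that $\theta$ and $\eta$ merge into one parameter.

Our first contribution is a capacity formula for all $\theta$, $\eta$ and state distributions, together with the exact worst-case threshold. The formula extends the splitting idea of [7]. The threshold is always at least $1/N^2$, whatever the number of receive antennas, the power and the outage probability. For every $N\geq2$ this value is attained, even with the largest jump in capacity that is possible at that error level.

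Our second contribution concerns i.i.d. Rayleigh fading at small outage probabilities. The threshold is then at most $1/2$ for all $N\geq 2$, but it does not tend to zero as antennas are added. We find it exactly for two transmit antennas, and for three transmit antennas with one receive antenna.

Our third contribution is the capacity for nearly uniform CR under the same criterion.

*Paper Outline:* Section II contains the model and the results. Section III proves the capacity formula, Section IV the worst-case threshold and Section V the Rayleigh bounds. Section VI treats CR generation. Section VII proves an auxiliary quantile inequality, and Section VIII concludes.

*Notation:* The symbol $\log$ and all information quantities use base 2. The norm $\|\cdot\|$ is the Frobenius norm, $\preceq$ is the positive semi-definite order and $x^+=\max(x,0)$. Markov chains are written $U-X-Y$. All maps are assumed measurable.

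## II. System Model, Definitions and Results

### A. System Model

Terminal $A$ sends $t=(t_1,\dots,t_n)\in\mathbb C^{N\times n}$, and Terminal $B$ receives
$$z_i=Gt_i+\xi_i,\qquad i=1,\dots,n.$$
The noise vectors are i.i.d. $\mathcal N_{\mathbb C}(0,I_{N_R})$ and independent of the random gain $G\in\mathbb C^{N_R\times N}$. Terminal $B$ observes $G$, while Terminal $A$ knows only its law. The channel for $G=g$, and also its density, is denoted by $W_g$.

Fix $P>0$ and let $\mathcal Q_P=\{Q\succeq0:\operatorname{tr}Q\le P\}$. Every input must satisfy the power constraint
$$\hat Q(t):=\tfrac1n tt^H\in\mathcal Q_P.$$
Throughout, $\theta,\eta\in[0,1)$.

**Definition 1.** A code consists of $M$ inputs and a decoder that may depend on $g$. Let $\bar e(g)$ be its error probability over $W_g$ for a uniform message. A rate $R$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies
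$$\tfrac1n\log M\ge R-\delta,\qquad \mathbb P[\bar e(G)\le\theta+\delta]\ge1-\eta.$$
The supremum of the achievable rates is $C_{\theta,\eta}(P)$. The *strong converse threshold* is
$$\theta^*=\sup\{\theta\in[0,1):C_{\theta,\eta}(P)=C_{0,\eta}(P)\}.$$

For CR generation, the terminals observe the components $X^n$ and $Y^n$ of an i.i.d. source $P_{XY}$ on finite alphabets. The source is independent of the gain and the noise. Terminal $A$ computes $K=\Phi(X^n)\in\mathcal K$ and sends the input $T^n=\Lambda(X^n)$. Terminal $B$ computes $L=\Psi(Y^n,Z^n,G)$.

**Definition 2.** A CR rate $H$ is achievable if, for every $\delta>0$ and all large $n$, some protocol satisfies
$$\mathbb P\big[\mathbb P[K\ne L\mid G]\le\theta+\delta\big]\ge1-\eta$$
and
$$n(H-\delta)\le H(K)\le\log|\mathcal K|\le n(H+\delta).\tag{1}$$
The supremum of the achievable CR rates is $C^{\rm CR}_{\theta,\eta}(P)$.

**Remark 1.** Condition (1) requires $K$ to be nearly uniform. Without it, Terminal $A$ could inflate $H(K)$ by setting $K=X^n$ on an event of probability about $\theta$.

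### B. Main Results

Let $f(g,Q)=\log\det(I+gQg^H)$. The upper bound on the outage capacity in [1] is
$$u(\eta,P)=\sup\Big\{R:\inf_{Q\in\mathcal Q_P}\mathbb P[f(G,Q)<R]\le\eta\Big\}.$$
For a probability measure $\mu$ on $\mathcal Q_P$, put
$$b_\mu(g,R)=\mu\{Q:f(g,Q)<R\}.$$
We call $\mu$ *admissible for $R$* if $\mathbb P[b_\mu(G,R)\le\theta]\ge1-\eta$.

**Theorem 1.** *For every law of $G$,*
$$C_{\theta,\eta}(P)=\max\{R:\text{some }\mu\text{ is admissible for }R\}.$$

Theorem 1 is proved in Section III.

**Theorem 2.**

1. *For every law of $G$,*
$$u(\eta,P)\le C_{\theta,\eta}(P)\le u\Big(\eta,\frac P{1-\theta}\Big).\tag{2}$$
*The first inequality is an equality whenever $\theta<1/N^2$. Hence $\theta^*\ge1/N^2$.*
2. *For all $N\ge2$, $N_R\ge1$ and $\eta$, there is a gain taking at most $N^2+1$ values such that, for every $P$,*
$$u(\eta,P)=\log(1+P),\qquad C_{1/N^2,\eta}(P)=\log\Big(1+\frac{N^2P}{N^2-1}\Big).$$
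*At $\theta=1/N^2$, its capacity thus jumps from the lower to the upper bound in (2).*
3. *For all $N\ge2$, $N_R\geq1$, $P$ and $\eta>0$, there is also a gain with a smooth, everywhere positive density for which $\theta^*=1/N^2$.*

Theorem 2 is proved in Section IV.

**Remark 2.** The factor $1/(1-\theta)$ is familiar from the scalar Gaussian channel with power averaged over the codebook, where a fraction $\theta$ of the codewords can be silenced [13]. In Part 2, the same factor is gained although every codeword obeys the power constraint.

**Theorem 3.** *Let $N\ge2$, let $G$ have i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries, and assume*
$$0<\eta<\mathbb P\Big[f\big(G,\tfrac PNI\big)<\log\big(1+\tfrac12N_RP\big)\Big].\tag{3}$$
*Then*
$$\max\{1/N,\,1/26\}\le\theta^*\le1/2.$$
*If moreover $N_R=1$ and $N\ge3$, then $\theta^*\le1/3$. In particular, $\theta^*=1/2$ for $N=2$, and $\theta^*=1/3$ for $(N,N_R)=(3,1)$.*

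Theorem 3 is proved in Section V.

**Remark 3.** The upper limit in (3) is always positive. For $N_R=1$ it equals $\mathbb P[\|G\|^2<N/2]$ at every power. This exceeds $0.26$ for $N=2$ and $0.19$ for $N=3$.

The Ahlswede–Csiszár function [4] is
$$F(r)=\max\{I(U;X):U-X-Y,\ I(U;X)-I(U;Y)\le r\},\qquad r\ge0.$$
It is continuous and concave. It increases strictly on $[0,H(X|Y)]$ and equals $H(X)$ from there on.

**Theorem 4.** *For every finite source and every law of $G$,*
$$C^{\rm CR}_{\theta,\eta}(P)=F\big(C_{\theta,\eta}(P)\big).$$
*In particular, the CR capacity equals $F(u(\eta,P))$ for $\theta<1/N^2$. If $H(X|Y)>u(\eta,P)$, it starts to grow at the same threshold $\theta^*$ as the transmission capacity.*

Theorem 4 is proved in Section VI.

### C. Auxiliary Result

For a bounded function $x$ on a probability space with measure $\mu$, define the quantile
$$q_\theta[x]=\max\{s:\mu(x<s)\le\theta\}.$$
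Thus $\mu(x<s)\le\theta$ if and only if $s\le q_\theta[x]$. The quantile is non-decreasing in $x$ and in $\theta$, and it commutes with increasing affine maps. Theorem 3 rests on the following inequality.

**Theorem 5.** *Let $A$ be a bounded random Hermitian $N\times N$ matrix whose law is invariant under unitary conjugation. Let $\mu$ be a compactly supported probability measure on the traceless Hermitian matrices. For each value of $A$, let $q(A)$ be the $\theta$-quantile of $\Delta\mapsto\operatorname{tr}(A\Delta)$ under $\mu$. If $\theta<1/N$ or $\theta\le1/26$, then $\mathbb E\,q(A)\le0$.*

Theorem 5 is proved in Section VII.

## III. Proof of Theorem 1

The function $f$ is continuous, and it is concave and non-decreasing in $Q$. Since $gQg^H$ has rank at most $N$,
$$f(g,sQ)\ge f(g,Q)+N\log s\qquad(0<s\le1),\tag{4}$$
$$\log\big(1+\operatorname{tr}(gQg^H)\big)\le f(g,Q)\le N\log\big(1+\|g\|^2\operatorname{tr}Q\big).\tag{5}$$

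### A. Direct Proof

We use the compound coding theorem [1, Theorem 4], which builds on [15]. Let $\mathcal G$ be a compact set of gains, $Q\in\mathcal Q_P$ and $0<r<\min_{g\in\mathcal G}f(g,Q)$. Then there are codes of rate at least $r$ whose maximum error probability tends to zero uniformly on $\mathcal G$.

**Lemma 1.** *Let $0<r<R$, $\delta>0$, and let $\mu$ be a probability measure on $\mathcal Q_P$. There is a probability vector $w=(w_1,\dots,w_J)$ and, for all large $n$, there are inputs $t_{j,\ell}$, with $1\le j\le J$ and $1\le \ell\le\lceil2^{nr}\rceil$, having the following property. If $(j,\ell)$ is random and the law of $j$ is within total variation distance $\delta$ of $w$, then the maximum a posteriori (MAP) decoder has error probability at most $\theta+2\delta$ for every $g$ with $b_\mu(g,R)\le\theta$.*

*Proof.* Choose $s<1$ with $R':=R+N\log s>r$. For $Q\in\mathcal Q_P$, the matrix $sQ+(1-s)\frac PNI$ belongs to $\mathcal Q_P$, is non-singular and dominates $sQ'$ for all $Q'$ near $Q$. By compactness, there are a Borel partition $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal Q_P$ and non-singular $Q_j\in\mathcal Q_P$ with $sQ\preceq Q_j$ for $Q\in\mathcal P_j$.

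Put $w_j=\mu(\mathcal P_j)$ and $\mathcal G_j=\{g:f(g,Q_j)\ge R'\}$. If $g\notin\mathcal G_j$, then (4) gives $f(g,Q)<R$ on $\mathcal P_j$. Hence
$$\sum_{j:\,g\notin\mathcal G_j}w_j\le b_\mu(g,R).\tag{6}$$
By (5), there are $0<c<a$ such that $\{\|g\|\ge a\}\subseteq\mathcal G_j\subseteq\{\|g\|\ge c\}$ for all $j$.

The input $t_{j,\ell}$ starts with the preamble $\sqrt P\,e^{2\pi\mathrm ij/J}[I_N,\dots,I_N]$, which contains $k$ copies of $I_N$. For $\|g\|\ge c$, the noiseless outputs of distinct preambles are at distance at least $c\sqrt{kP}\,|1-e^{2\pi\mathrm i/J}|$. A large fixed $k$ therefore lets the receiver find $j$ with error probability at most $\delta/2$.

The remaining $n-kN$ symbols encode $\ell$ with a compound code for $\mathcal G_j\cap\{\|g\|\le a\}$ of maximum error probability at most $\delta/2$. If $\|g\|>a$, the receiver scales its output by $a/\|g\|$ and adds independent noise, as in the degradation argument of [1]. This simulates the gain $ag/\|g\|\in\mathcal G_j$.

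Thus $(j,\ell)$ is recovered with probability at least $1-\delta$ whenever $g\in\mathcal G_j$. By (6), the total error probability is at most $b_\mu(g,R)+2\delta$. The MAP decoder is deterministic and does at least as well. ∎

Rate zero is trivially achievable. If $\mu$ is admissible for $R>0$, keep $\lfloor w_j2^{nr}\rfloor$ of the inputs $t_{j,\ell}$ for each $j$. The rate of this code tends to $r$, and the law of $j$ under a uniform message tends to $w$. Since $r<R$ and $\delta$ are arbitrary, $R$ is achievable.

### B. Converse Proof

The next two lemmas will also be used for CR generation.

**Lemma 2.** *Fix $g$, $r\ge0$ and $\epsilon>0$. There are output densities $\Pi_n$ and a constant $c$ such that every input $t$ with $f(g,\hat Q(t))\le r$ satisfies*
$$W_g\big(\{z:W_g(z|t)>2^{n(r+\epsilon)}\Pi_n(z)\}\,\big|\,t\big)\le c/n.$$

*Proof.* Add a small multiple of $I$ to each element of the compact set $\{Q\in\mathcal Q_P:f(g,Q)\le r\}$ and pass to a finite subcover. This gives matrices $Q_1,\dots,Q_J$ with $f(g,Q_j)\le r+\epsilon/2$ such that each element of the set is dominated by some $Q_j$.

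Let $\Theta_j=I+gQ_jg^H$, let $\Pi_{n,j}$ be the density of $\mathcal N_{\mathbb C}(0,\Theta_j)^{\otimes n}$, and put $\Pi_n=\frac1J\sum_j\Pi_{n,j}$. Given $t$, pick $j$ with $\hat Q(t)\preceq Q_j$. Then
$$\ln\frac{W_g(z|t)}{\Pi_n(z)}\le\ln J+n\ln\det\Theta_j+\sum_{i=1}^n\big(z_i^H\Theta_j^{-1}z_i-\|\xi_i\|^2\big).$$
The sum has mean $n\operatorname{tr}\big(\Theta_j^{-1}(I+g\hat Q(t)g^H)\big)-nN_R\le0$. Its terms are independent with variances $O(1+\|t_i\|^2)$, so its variance is $O(n)$ uniformly in $t$. Chebyshev's inequality gives the claim. ∎

**Lemma 3.** *For infinitely many $n$, let $T^n$ be a random input and $e_n$ a function of the gain with*
$$\mathbb P[e_n(G)\le\theta+\delta_n]\ge1-\eta,\qquad\delta_n\to0.$$
*Suppose that, for every fixed $g$ and $0\le r<R$,*
$$e_n(g)\ge\mathbb P[f(g,\hat Q(T^n))\le r]-o(1).\tag{7}$$
*Then some $\mu$ is admissible for $R$.*

*Proof.* Since $\mathcal Q_P$ is compact, we may pass to a subsequence along which the law of $\hat Q(T^n)$ converges weakly to some $\mu$. The set $\{Q:f(g,Q)<r\}$ is open in $\mathcal Q_P$, so (7) gives $\liminf e_n(g)\ge b_\mu(g,r)$. Letting $r\uparrow R$ yields $\liminf e_n(g)\ge b_\mu(g,R)$ for every $g$.

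By the reverse Fatou lemma, with probability at least $1-\eta$ the inequality $e_n(G)\le\theta+\delta_n$ holds infinitely often along the subsequence. On that event $b_\mu(G,R)\le\theta$. ∎

Let $R\geq0$ be achievable. Choose codes satisfying Definition 1 with $\delta=\delta_n\to0$, and let $T^n$ be a uniformly chosen codeword. Fix $g$ and $0\le r<r+\epsilon<R$. The decoding sets are disjoint, so Lemma 2 gives, over $W_g$,
$$\mathbb P\big[\text{correct decoding},\ f(g,\hat Q(T^n))\le r\big]\le\frac cn+\frac{2^{n(r+\epsilon)}}M\longrightarrow0.$$
Thus the average error probability satisfies (7), and some $\mu$ is admissible for $R$.

By (5), admissibility implies $\mathbb P[N\log(1+P\|G\|^2)\ge R]\ge1-\eta$, so the capacity is finite. By Definition 1 it is then itself achievable, and the maximum in Theorem 1 is attained. ∎

## IV. Proof of Theorem 2

### A. Bounds for an Arbitrary State Distribution

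By Fatou's lemma, $Q\mapsto\mathbb P[f(G,Q)<R]$ is lower semicontinuous, so it attains its infimum on $\mathcal Q_P$. Hence $u(\eta,P)$ is the supremum of the rates for which a point mass is admissible. This proves the first inequality in (2).

Let $\mu$ be admissible for $R$. Replacing $Q$ by $Q+\frac{P-\operatorname{tr}Q}NI$ does not decrease $f$, so we may assume that $\mu$ is concentrated on matrices of trace $P$. Define
$$\mathcal S=\{g:b_\mu(g,R)\le\theta\},\qquad\mathcal C_g=\{Q\succeq0:\operatorname{tr}Q=P,\ f(g,Q)\ge R\}.$$
Then $\mathbb P[G\in\mathcal S]\ge1-\eta$. The sets $\mathcal C_g$ are compact and convex, and $\mu(\mathcal C_g)\ge1-\theta$ for $g\in\mathcal S$.

Put $\bar Q=\int Q\,d\mu$. For $g\in\mathcal S$,
$$\frac{\bar Q}{1-\theta}\succeq\frac1{\mu(\mathcal C_g)}\int_{\mathcal C_g}Q\,d\mu\in\mathcal C_g.$$
So $f(g,\bar Q/(1-\theta))\ge R$ on $\mathcal S$, which proves the second inequality in (2).

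Now let $\theta<1/N^2$. We argue as in the classical proof of the centerpoint theorem. Helly's theorem [16] states that a family of compact convex sets in $\mathbb R^k$ has a common point if any $k+1$ of them do. The Hermitian matrices of trace $P$ form a real affine space of dimension $N^2-1$. Any $N^2$ of the sets $\mathcal C_g$, $g\in\mathcal S$, intersect in a set of $\mu$-measure at least $1-N^2\theta>0$. Hence a single $Q$ satisfies $f(g,Q)\ge R$ for all $g\in\mathcal S$. Therefore $R\le u(\eta,P)$, and Part 1 follows from Theorem 1.

### B. A State Distribution with the Largest Possible Jump

Let $m=N^2$. We need $m$ gains and $m$ covariance matrices such that each covariance matrix misses one gain completely and serves all the others equally. This is a positive semi-definite factorization of the matrix $(1-\delta_{jk})$. Such factorizations, and the normalization used below, appear in Lee, Wei and de Wolf [17]. A single receive antenna requires the factors on one side to have rank one. We obtain these by Auerbach's maximal volume argument.

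Choose unit vectors $v_1,\dots,v_m\in\mathbb C^N$ that maximize the absolute determinant of $(v_1v_1^H,\dots,v_mv_m^H)$ in the $m$-dimensional real space of Hermitian matrices. Rank-one projections span this space, so the chosen ones form a basis. Let $B_1,\dots,B_m$ be the dual basis, so that $v_j^HB_kv_j=\delta_{jk}$.

For a unit vector $v$, the number $v^HB_kv$ is the $k$-th coordinate of $vv^H$. By Cramer's rule and maximality, its absolute value is at most $1$. Hence $B_k\preceq I$.

The matrix $S=\frac1m\sum_jv_jv_j^H$ is positive definite and has trace one. Define
$$g_j=v_j^HS^{-1/2},\qquad Q_k=\frac{mP}{m-1}\,S^{1/2}(I-B_k)S^{1/2}\succeq0.$$
Since $\frac1m\sum_jg_j^Hg_j=I$, every $Q$ satisfies
$$\frac1m\sum_jg_jQg_j^H=\operatorname{tr}Q.\tag{8}$$
Moreover,
$$g_j(PS)g_j^H=P,\qquad g_jQ_kg_j^H=\frac{mP}{m-1}(1-\delta_{jk}).\tag{9}$$
Equations (8) and (9) give $\operatorname{tr}Q_k=P$.

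Let $G$ equal $0$ with probability $\eta$ and each $g_j$ with probability $(1-\eta)/m$. If $N_R>1$, append zero rows. At a positive rate the gain $0$ uses up the outage probability, so all $g_j$ must be served. By (8) and the first identity in (9), $u(\eta,P)=\log(1+P)$.

By the second identity in (9), the uniform measure on $Q_1,\dots,Q_m$ is admissible for $\log(1+\frac{mP}{m-1})$ at $\theta=1/m$. This rate equals the upper bound in (2), which proves Part 2.

### C. A State Distribution with a Positive Density

Choose $0<\epsilon<\min\{\eta,(1-\eta)/m\}$. Let $G_0$ be the gain just constructed for the outage probability $\eta-\epsilon$. Put $G=G_0+sG_1$, where $G_1$ is an independent standard complex Gaussian matrix and $s>0$. Fix
$$\log(1+P)<R_1<R_2<\log\big(1+\tfrac{mP}{m-1}\big).$$
As $s\to0$, we have $\sup_{Q\in\mathcal Q_P}|f(G,Q)-f(G_0,Q)|\to0$ almost surely. By (8), uniformly in $Q\in\mathcal Q_P$,
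$$\mathbb P[f(G,Q)<R_1]\ge\eta-\epsilon+\frac{1-\eta}m-o(1).$$
The uniform measure $\mu$ on $Q_1,\dots,Q_m$ satisfies
$$\mathbb P[b_\mu(G,R_2)\le1/m]\ge1-\eta+\epsilon-o(1).$$
For small $s$, it follows that $u(\eta,P)\le R_1<R_2\le C_{1/m,\eta}(P)$. Together with Part 1, this proves Part 3. ∎

## V. Proof of Theorem 3

### A. Reduction to Quantiles

Put $d=NN_R$, $Q_0=\frac PNI$ and $R_{\max}=\log(1+N_RP/2)$. Write $G=\sqrt\rho\,V$, where $\rho=\|G\|^2$ is Gamma distributed with shape $d$, and $V$ is uniform on the unit sphere and independent of $\rho$.

Conditioning on $V$ shows that, for non-singular $Q$, the distribution function of $f(G,Q)$ is continuous and strictly increasing on $[0,\infty)$. By (3), there is a unique $R_\eta\in(0,R_{\max})$ with $\mathbb P[f(G,Q_0)<R_\eta]=\eta$. The point mass at $Q_0$ gives $C_{\theta,\eta}(P)\ge R_\eta$.

Fix $R\in(0,R_{\max}]$. For $\|v\|=1$, let $\tau(v,Q)$ be the unique $s>0$ with $f(v,Q/s)=R$, and let $\tau(v,Q)=0$ if $vQv^H=0$. The function $\tau$ is non-decreasing and positively homogeneous in $Q$. By (5), it is bounded for $Q\in\mathcal Q_P$. Define
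$$\psi(s)=\mathbb P[\rho\ge1/s]=e^{-1/s}\sum_{k=0}^{d-1}\frac{s^{-k}}{k!},\qquad\psi(0)=0.$$
The inequality $f(\sqrt\rho\,v,Q)\ge R$ is equivalent to $\tau(v,Q)\ge1/\rho$. Therefore
$$\mathbb P[b_\mu(G,R)\le\theta]=\mathbb E\,\psi\big(q_\theta[\tau(V,\cdot)]\big),\tag{10}$$
where the quantile is taken under $\mu$.

Let $\tau_0(v)=\tau(v,Q_0)$. The first inequality in (5) gives
$$\tau_0(v)\ge\frac P{N(2^R-1)}\ge\frac2d.\tag{11}$$
The gradient of $f(v,\cdot)$ at $Q_0/\tau_0$ is a positive multiple of the non-zero positive semi-definite matrix
$$v^Hv\Big(I+\frac P{N\tau_0}v^Hv\Big)^{-1}.$$
Let $B(v)$ be the multiple normalized by $\operatorname{tr}(B(v)Q_0)=\tau_0(v)$. If $f(v,Q/s)=R$, concavity gives $\operatorname{tr}\big(B(v)(Q/s-Q_0/\tau_0)\big)\ge0$, that is, $s\le\operatorname{tr}(B(v)Q)$. Hence, for all $Q\succeq0$,
$$\tau(v,Q)\le\tau_0(v)+\operatorname{tr}\big(B(v)(Q-Q_0)\big).\tag{12}$$
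By implicit differentiation, $B(v)$ is also the gradient of $\tau(v,\cdot)$ at $Q_0$.

For unitary $U$, we have $\tau_0(vU)=\tau_0(v)$ and $B(vU)=U^HB(v)U$. Thus
$$A=\psi'(\tau_0(V))\,B(V)$$
is bounded, and its law is invariant under unitary conjugation.

### B. Proof of the Lower Bound on the Threshold

**Lemma 4.** *If $s_0\ge2/d$, then $\psi(s)\le\psi(s_0)+\psi'(s_0)(s-s_0)$ for all $s\ge0$.*

*Proof.* We have $\psi'(s)=s^{-d-1}e^{-1/s}/(d-1)!$. So $\psi$ is convex on $[0,1/(d+1)]$ and concave beyond. The point $s_0$ lies in the concave part, so it suffices to check the inequality at $s=0$. With $x=1/s_0\le d/2$, it reads
$$\sum_{k=0}^{d-1}\frac{x^k}{k!}\ge x\cdot\frac{x^{d-1}}{(d-1)!}.$$
The terms of the sum are non-increasing for $k\ge\lceil d/2\rceil-1$. Hence $\lfloor d/2\rfloor+1\ge x$ of them are at least as large as the last one. ∎

Let $\theta<1/N$ or $\theta\le1/26$. As in Section IV, it suffices to consider $\mu$ concentrated on matrices of trace $P$, so that $Q-Q_0$ is traceless. Then
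$$\begin{aligned}
\mathbb P[b_\mu(G,R)\le\theta]-\mathbb P[f(G,Q_0)\ge R]
&\overset{(a)}{\le}\mathbb E\Big[\psi'(\tau_0(V))\big(q_\theta[\tau(V,\cdot)]-\tau_0(V)\big)\Big]\\
&\overset{(b)}{\le}\mathbb E\,q_\theta\big[\operatorname{tr}(A(\,\cdot-Q_0))\big]\\
&\overset{(c)}{\le}0.
\end{aligned}$$
Here $(a)$ uses (10), (11) and Lemma 4, $(b)$ uses (12), and $(c)$ is Theorem 5. For point masses this inequality says that isotropic input minimizes the outage probability at these rates, which for $N_R=1$ is known from [14].

For $R\in(R_\eta,R_{\max}]$, we have $\mathbb P[f(G,Q_0)\ge R]<1-\eta$. So no $\mu$ is admissible for such an $R$, or for any larger one. By Theorem 1, $C_{\theta,\eta}(P)=R_\eta$ for all the stated $\theta$, including $\theta=0$.

### C. Proof of the Upper Bounds on the Threshold

Take $R=R_\eta$ and $\theta=1/k$ with $k\geq2$. Let $\mu_\epsilon$ be uniform on $Q_0+\epsilon\Delta_j$, $j=1,\dots,k$, where the $\Delta_j$ are traceless and Hermitian. The quantile in (10) is now the second smallest of $k$ numbers.

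Monotonicity and homogeneity of $\tau$ give, for small $\epsilon>0$,
$$|\tau(v,Q_0+\epsilon\Delta_j)-\tau_0(v)|\le\epsilon N\|\Delta_j\|\tau_0(v)/P.$$
Since $\psi'$ is bounded, dominated convergence shows that the right derivative of (10) at $\epsilon=0$ is
$$\mathbb E\big[\text{second smallest of }\operatorname{tr}(A\Delta_1),\dots,\operatorname{tr}(A\Delta_k)\big].\tag{13}$$
Suppose that (13) is positive. Then $\mathbb P[b_{\mu_\epsilon}(G,R_\eta)\le1/k]>1-\eta$ for some small $\epsilon$. The variables $f(G,Q_0+\epsilon\Delta_j)$ have no atoms, so this inequality persists at a slightly larger rate. Hence $C_{1/k,\eta}(P)>R_\eta$ and $\theta^*\le1/k$.

For $k=2$, take $\Delta_2=-\Delta_1$. Then (13) equals $\mathbb E|\operatorname{tr}(A\Delta_1)|$. Almost surely $V^HV$ is not a multiple of $I$, and then neither is $A$. So some traceless $\Delta_1$ makes (13) positive.

For $N_R=1$ and $N\ge3$, take $k=3$ and $\Delta_j=I/N-e_je_j^H$, where $e_j$ is the $j$-th unit vector. Here $A=cV^HV$ for a constant $c>0$. The variables $\rho|V_j|^2$ are independent standard exponentials, and the median of three of them has mean $\frac13+\frac12=\frac56$. Since $\rho$ is independent of $V$ and has mean $N$, (13) equals
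$$c\Big(\frac1N-\frac5{6N}\Big)>0.$$
This proves Theorem 3. ∎

## VI. Proof of Theorem 4

Write $C=C_{\theta,\eta}(P)$. It suffices to prove the capacity formula. The other assertions then follow from Theorem 2 and the monotonicity properties of $F$.

### A. Direct Proof

We use the coding theorem of [4]; see also [1, Section V-A]. For $r\ge0$, $\delta>0$ and large $n$, there is a protocol whose only communication is a noiseless message $\ell(X^n)$ with at most $\lceil2^{nr}\rceil$ values, which satisfies $\mathbb P[K\ne L]\le\delta$ and (1) with $H=F(r)$.

If $C=0$, this protocol needs no channel. If $H(X)=0$, there is nothing to prove. Otherwise, apply Lemma 1 with $0<r<C$ and a measure admissible for $C$.

From a sufficiently large fixed number of source symbols, Terminal $A$ generates an index $j$ whose law is within $\delta$ of $w$. It runs the above protocol on the remaining symbols and sends $t_{j,\ell}$. On a set of gains of probability at least $1-\eta$, the disagreement probability is at most $\theta+3\delta$. By continuity of $F$, the rate $F(C)$ is achievable.

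### B. Converse Proof

Strong converses for CR over noiseless links are known [4], [18]. Here we need one that applies separately to each part of the source space. We condition on success, following the change-of-measure method [19], and return to the i.i.d. source through Marton's inequality [20]. That inequality states that a law $\tilde P$ and a product law $P'$ on a finite $n$-fold product have a coupling with expected Hamming distance at most $\sqrt{nD(\tilde P\|P')}$.

Let $H$ be achievable, and choose protocols satisfying Definition 2 with $\delta=\delta_n\to0$. Since $H\le H(X)$, we can define $R=\min\{r\ge0:F(r)\ge H\}$.

**Lemma 5.** *For every fixed gain $g$ and $0\le r<R$, we have, over $W_g$,*
$$\mathbb P\big[K=L,\ f(g,\hat Q(T^n))\le r\big]\longrightarrow0.$$

*Proof.* Choose $\epsilon>0$ and $h$ with $F(r+\epsilon)<h<H$. At most $2^{nh}$ values of $K$ have probability above $2^{-nh}$. If $p_n$ is their total probability, (1) gives
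$$n(H-\delta_n)\le1+p_nnh+(1-p_n)n(H+\delta_n),$$
so $p_n\to0$.

Suppose the lemma fails. By Lemma 2, there is then a constant $\kappa$ such that, for infinitely many $n$, the event
$$\mathcal E=\big\{K=L,\ P_K(K)\le2^{-nh},\ W_g(Z^n|T^n)\le2^{n(r+\epsilon)}\Pi_n(Z^n)\big\}$$
has probability at least $2^{-\kappa}$.

Let $(\tilde X,\tilde Y,\tilde Z)$ have the law of $(X^n,Y^n,Z^n)$ conditioned on $\mathcal E$, and put $\tilde K=\Phi(\tilde X)$. The divergence of this law from the original one is at most $\kappa$. By the chain rule, the same bound holds for the divergences of $\tilde X$, of $\tilde Y$ given $\tilde X$, and of $\tilde Z$ given $(\tilde X,\tilde Y)$ from their original counterparts.

Every value of $\tilde K$ has probability at most $2^{\kappa-nh}$, so
$$H(\tilde K)\ge nh-\kappa.\tag{14}$$
Since $\tilde K$ is a function of $(\tilde Y,\tilde Z)$,
$$H(\tilde K|\tilde Y)\le I(\tilde X\tilde Y;\tilde Z)\le D\big(P_{\tilde Z|\tilde X\tilde Y}\,\|\,\Pi_n\,\big|\,P_{\tilde X\tilde Y}\big)\le\kappa+n(r+\epsilon).\tag{15}$$

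We now couple $(\tilde X,\tilde Y)$ with a fresh copy $(X^n,Y^n)$ of the source in three steps.

1. Couple $X^n$ with $\tilde X$ by Marton's inequality, and pass $X^n$ through $P_{Y|X}^n$ to obtain $Y^n$. Thus $\tilde K-X^n-Y^n$.
2. Wherever $X_i\ne\tilde X_i$, replace $Y_i$ by a new sample from $P_{Y|X}(\cdot|\tilde X_i)$. Call the resulting sequence $Y'$. Given $\tilde X$, it has law $P^n_{Y|X}(\cdot|\tilde X)$.
3. Given $\tilde X$, couple $\tilde Y$ with $Y'$ by Marton's inequality.

The expected Hamming distance between $X^n$ and $\tilde X$ is at most $\sqrt{n\kappa}$. By Jensen's inequality, that between $Y^n$ and $\tilde Y$ is at most $2\sqrt{n\kappa}$. Fano's inequality in each coordinate gives $H(\tilde X|X^n)=o(n)$ and $H(\tilde Y|Y^n)=o(n)$. With (14) and (15), we obtain
$$I(\tilde K;X^n)\ge nh-o(n),$$
$$I(\tilde K;X^n)-I(\tilde K;Y^n)\le H(\tilde K|Y^n)\le n(r+\epsilon)+o(n).$$

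Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $U=(\tilde K,X^{J-1},J)$. Then $U-X_J-Y_J$ and $I(\tilde K;X^n)=nI(U;X_J)$. Since $Y^{i-1}-(\tilde K,X^{i-1})-Y_i$, we also have
$$I(\tilde K;Y^n)=\sum_iI(\tilde K,Y^{i-1};Y_i)\le nI(U;Y_J).$$
Therefore $h-o(1)\le F(r+\epsilon+o(1))$, which contradicts the choice of $h$. ∎

Lemma 5 shows that $e_n(g)=\mathbb P[K\ne L\mid G=g]$ satisfies (7). By Lemma 3 and Theorem 1, $R\le C$. Hence $H\le F(R)\le F(C)$. ∎

## VII. Proof of Theorem 5

After conditioning on the eigenvalues, we may assume $A=UDU^H$, where $D$ is a fixed real diagonal matrix and $U$ is a Haar unitary. Write $x_\Delta=\operatorname{tr}(A\Delta)$. Since $\mathbb EA$ is a multiple of $I$, we have $\mathbb Ex_\Delta=0$ for traceless $\Delta$.

### A. Proof for $\theta<1/N$

Let $D_1,\dots,D_N$ be obtained by shifting the diagonal of $D$ cyclically, and put $A_i=UD_iU^H$. Each $A_i$ has the law of $A$, and $\sum_iA_i=(\operatorname{tr}D)I$.

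Fix $U$. Since $N\theta<1$, the union bound gives a traceless $\Delta$ with $\operatorname{tr}(A_i\Delta)\ge q(A_i)$ for all $i$. Summing over $i$ yields $\sum_iq(A_i)\le0$. Taking expectations proves the claim.

### B. Proof for $\theta\le1/26$

We first show that a rare event cannot carry much of the positive part of $x_\Delta$. We use the following standard facts; see [21].

- Log-concavity of a law is preserved by affine maps and weak limits.
- A log-concave law on $\mathbb R$ that is not a point mass has a continuous, log-concave survival function.
- Such a law puts mass at least $1/e$ above its mean (Grünbaum's inequality).

**Lemma 6.** *If $\Delta$ is traceless and Hermitian and $\mathbb P[\mathcal E]\le1/20$, then $\mathbb E[x_\Delta^+\mathbf 1_{\mathcal E}]\le0.41\,\mathbb Ex_\Delta^+$.*

*Proof.* We claim that $x_\Delta$ has a log-concave law. By unitary invariance, it suffices to check this for diagonal $\Delta$. Then $x_\Delta$ is an affine function of the traces of the proper leading principal submatrices of $A$.

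If $D$ has distinct entries, the eigenvalues of these submatrices are jointly uniform on the convex polytope defined by the interlacing inequalities (Baryshnikov [22]). So $x_\Delta$ is an affine image of a log-concave vector. Repeated entries of $D$ are handled by taking limits. This proves the claim.

If $x_\Delta=0$ almost surely, the lemma is trivial. Otherwise put $S(t)=\mathbb P[x_\Delta>t]$, $s=S(0)\ge1/e$ and $p=1/20$. Choose $t_0,\lambda>0$ with $S(t_0)=p=se^{-\lambda t_0}$. By log-concavity, $S(t)\ge se^{-\lambda t}$ on $[0,t_0]$, and the reverse inequality holds beyond $t_0$. Consequently,
$$\mathbb E[x_\Delta^+\mathbf 1_{\mathcal E}]\le I_1:=\int_0^\infty\min\{p,S(t)\}\,dt\le pt_0+\frac p\lambda,$$
$$\mathbb Ex_\Delta^+-I_1=\int_0^{t_0}(S(t)-p)\,dt\ge\frac{s-p}\lambda-pt_0\geq0.$$
It follows that
$$\frac{I_1}{\mathbb Ex_\Delta^+}\le\frac ps\Big(1+\ln\frac sp\Big)\le ep\ln\frac1p=\frac{e\ln20}{20}<0.41.$$
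The second inequality holds because $y(1-\ln y)$ increases on $(0,1]$ and $p/s\le ep<1$. ∎

By monotonicity of the quantile, we may take $\theta=1/26$. Write $q=q(A)$ and suppose that $\mathbb Eq>0$. Define
$$a(\Delta)=\mathbb E(q-x_\Delta)^+=\mathbb E(x_\Delta-q)^++\mathbb Eq>0.\tag{16}$$
Choose $m$ with $\mu(a\le m)\ge3/13$ and $\mu(a\ge m)\ge10/13$.

For every value of $A$, we have $\mu\{\Delta:x_\Delta<q\}\le1/26$. By Fubini's theorem, $\int\mathbb P[x_\Delta<q]\,d\mu(\Delta)\le1/26$. Hence there is a $\Delta_0$ with $a(\Delta_0)\ge m$ for which the event $\mathcal E=\{x_{\Delta_0}<q\}$ has probability at most $\frac1{26}\cdot\frac{13}{10}=\frac1{20}$.

Let $\nu$ be $\mu$ conditioned on $\{a\le m\}$. For every value of $A$, we have $\nu\{\Delta:x_\Delta<q\}\le\frac1{26}\cdot\frac{13}3=\frac16$. Therefore
$$\frac56\,(q-x_{\Delta_0})^+\le\mathbf 1_{\mathcal E}\int(x_\Delta-x_{\Delta_0})^+\,d\nu(\Delta).$$
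Taking expectations gives
$$\begin{aligned}
\frac56\,a(\Delta_0)&\overset{(a)}{\le}0.41\int\mathbb E(x_\Delta-x_{\Delta_0})^+\,d\nu(\Delta)\\
&\overset{(b)}{\le}0.41\int\big(a(\Delta)+a(\Delta_0)\big)\,d\nu(\Delta)\\
&\overset{(c)}{\le}0.82\,a(\Delta_0).
\end{aligned}$$
Here $(a)$ is Lemma 6 applied to $\Delta-\Delta_0$. Step $(b)$ uses (16) and $(x_\Delta-x_{\Delta_0})^+\le(x_\Delta-q)^++(q-x_{\Delta_0})^+$. Step $(c)$ uses $a(\Delta)\le m\le a(\Delta_0)$. Since $a(\Delta_0)>0$ and $5/6>0.82$, this is a contradiction. ∎

## VIII. Conclusion and Discussion

We determined the transmission capacity and the nearly uniform CR capacity of MIMO slow fading channels with receiver state information, when a fixed average error is tolerated outside the outage set. For every state distribution, errors below $1/N^2$ bring no gain. This level is set by the dimension of the space of input covariance matrices, and for $N\ge2$ it cannot be raised. For i.i.d. Rayleigh fading under condition (3), the threshold stays at or above $1/26$ for all antenna numbers.

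We do not expect the constant $1/26$ to be optimal. It remains open whether, under (3), the Rayleigh threshold with one receive antenna equals $1/3$ for all $N\ge3$. It is also open whether a lower bound independent of $N$ holds for Rayleigh fading at all outage probabilities.
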